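# A Bicriteria Approximation Scheme for Segmentation with Swaps in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SEGMENTATION WITH SWAPS problem of Gionis and Terzi asks for at most $C$ swaps of adjacent points that make a sequence in $\mathbb R^d$ as close as possible to a piecewise-constant sequence with $k$ segments. It contains $k$-median and $k$-means clustering. If the budget $C$ must be respected exactly, it has no finite approximation ratio unless P = NP, even for $d=1$. We show that an arbitrarily small relaxation of the budget removes this obstacle. For every fixed $d$ and $\varepsilon>0$, a deterministic polynomial-time algorithm uses at most $(1+\varepsilon)C$ swaps and exactly $k$ segments, and its error is at most $1+\varepsilon$ times the best error achievable with $C$ swaps. Both $k$ and $C$ are part of the input, and the error is based on absolute or squared deviations. Known hardness results show that both relaxations are needed when $d\ge2$, and that no such scheme exists if swaps are replaced by single-element moves.

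## 1 Introduction

A standard way to summarize a time series is to cut it into $k$ intervals and replace the points of each interval by one representative. The best such *segmentation* can be found by dynamic programming [8], but it is sensitive to the order of the points. Gionis and Terzi [14] therefore proposed to repair the order and segment the sequence at the same time, with a budget of $C$ swaps of adjacent points.

For example, suppose that measurements reach a server with small delays, which produce the sequence $(0,0,9,0,9,9)$. Every segmentation into two segments has total absolute error at least 9. After one swap the error is zero, and no measurement has been discarded.

The budget interpolates between two classical problems. For $C=0$ we have ordinary segmentation, and for $C=n^2$ we have clustering. Gionis and Terzi proved that the problem has no finite approximation ratio unless P = NP, and they gave heuristics. This leaves the basic question of whether near-optimal order repair and segmentation can be computed efficiently in some meaningful sense.

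In this paper we answer this question for every fixed dimension. With $(1+\varepsilon)C$ swaps and no additional segments, we come within a factor $1+\varepsilon$ of the optimal error in polynomial time (Theorem 5.1). As consequences we obtain approximation schemes, with no relaxed constraint, for the penalized objective in fixed dimension and for the number of swaps needed to bring a string to at most $k$ runs. The exponent of the running time is very large, so the result concerns approximability and is not a practical method.

There are two main difficulties. First, the number of swaps is not a sum of costs of individual points. Points that are close in time interact however different their values are, so a geometric decomposition does not separate the problem. Second, a single extra segment can be worth more than the whole optimal error. Every rounding step must therefore be paid for by the error and the swaps of an optimal solution, and not by its number of segments.

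Section 2 discusses earlier work and Section 3 defines the problem. Section 4 explains why the theorem has the form it has. Section 5 gives the algorithm and its analysis, and Section 6 concludes.

## 2 Related work

The closest work is [14], which introduced the problem and solves a rearrangement subproblem for a fixed segmentation. We know of no published algorithm with a worst-case guarantee for the full problem. For $C=0$ there are faster approximation schemes [15, 21]. For $C=n^2$ and fixed dimension there are schemes based on dissection [2, 9] and on local search [10, 12].

The case of zero error with one segment per symbol is GROUPING BY SWAPPING [13], whose average case was studied by Wong and Reingold [22]. It is a special case of one-sided crossing minimization, for which Nagamochi [20] gave a 1.4664-approximation. Kenyon-Mathieu and Schudy [16] gave an approximation scheme for weighted feedback arc set in tournaments. In these problems the objects to be ordered are given, whereas our segments must also be found. Reordering buffer management [4] reduces the number of runs under a different constraint, the size of a buffer.

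We borrow several ideas. The radius $\rho$ below is a variant of the radius of Mettu and Plaxton [19]. Randomly shifted grids come from [2], and shifting the scales is in the spirit of Baker [7]. Separate treatment of badly cut points, and deletion of centers to make room for new ones, appear in [9, 10]. Clusters that are expensive to delete are exploited in [5]. Describing a dense ordering problem by a constant number of counts goes back to [1]. The proof of Theorem 5.1 does not invoke any of these results.

## 3 Problem formulation

### 3.1 Segmentations

Let $T=(t_1,\dots,t_n)$ with $t_j\in\mathbb Q^d$. We call the indices $j$ *items*. Let $p\in\{1,2\}$ and write $|v|^p=\sum_{i=1}^d|v_i|^p$. A *$k$-segmentation*, for $k\le n$, partitions a sequence into $k$ nonempty contiguous segments. Its error $E_p$ is defined by

$$E_p^p=\sum_S\sum_{j\in S}|t_j-c_S|^p .$$

The best representative $c_S$ is the coordinatewise median for $p=1$ and the mean for $p=2$. Splitting a segment does not increase the error, so it suffices to produce at most $k$ segments.

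### 3.2 The SEGMENTATION WITH SWAPS problem

A rearrangement is a permutation $\pi$ that puts item $j$ at position $\pi(j)$. The least number of adjacent swaps that realize $\pi$ is its number of inversions, $\operatorname{inv}(\pi)$. Each swap displaces two items by one position, so $\sum_j|\pi(j)-j|\le2\operatorname{inv}(\pi)$.

**Problem 1** (SEGMENTATION WITH SWAPS). *Given $T$, $k$ and an integer $C\ge0$, find $\pi$ with $\operatorname{inv}(\pi)\le C$ and a $k$-segmentation of the rearranged sequence that minimize $E_p$.*

We denote the minimum by OPT. In SEGMENTATION WITH MOVES, the budget instead counts *moves*, each of which takes out one item and reinserts it anywhere.

## 4 Problem complexity

Assume P $\ne$ NP. Known results limit what a polynomial-time algorithm for Problem 1 can guarantee.

- It cannot respect the budget exactly and have a finite error ratio, even for $d=1$ [14, Corollary 4.1].
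- For $d\ge2$ it cannot always achieve error OPT, whatever number of swaps it uses. The case $C=n^2$ contains planar rectilinear $k$-median and planar $k$-means, which are NP-hard [18, 17].
- For $p=2$ and unbounded $d$ it cannot have an error ratio arbitrarily close to 1, since Euclidean $k$-means is APX-hard [6].

The type of operation also matters. A *run subsequence* of a string is a subsequence in which each symbol forms at most one run. Dondi and Sikora [11] proved that finding a longest one is APX-hard even if every symbol occurs at most twice; see [3] for the complementary minimization problem. The following is a direct consequence.

**Lemma 4.1.** *Unless P = NP, there is an $\varepsilon>0$ such that no polynomial-time algorithm for SEGMENTATION WITH MOVES has a finite error ratio while using at most $(1+\varepsilon)C$ moves, even for $d=1$.*

*Proof.* Take a string in which every symbol occurs at most twice, encode its symbols as integers, and let $k$ be the number of distinct symbols. Its longest run subsequence has length $\ell\ge n/2$. Error zero can be reached with $n-\ell$ moves, and the unmoved items of any zero-error solution form a run subsequence. Running the supposed algorithm for all $C$ thus gives a run subsequence of length at least $n-(1+\varepsilon)(n-\ell)\ge(1-\varepsilon)\ell$. This cannot be possible for every $\varepsilon>0$. □

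## 5 Algorithms

**Theorem 5.1.** *Fix $d\ge1$, $p\in\{1,2\}$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given $T$, $k$ and $C$, returns a rearrangement $\pi$ and a $k$-segmentation of the rearranged sequence with*

$$\operatorname{inv}(\pi)\le(1+\varepsilon)C\qquad\text{and}\qquad E_p\le(1+\varepsilon)\,\mathrm{OPT}.$$

The algorithm searches over relaxed solutions, called *plans*, whose costs add up over the intervals of a hierarchy on the time axis. We show that a good plan exists, that dynamic programming finds one, and that it can be turned into a solution.

**Algorithm 1.** The approximation scheme.

```
Input: sequence T, number of segments k, number of swaps C.
for every scaling of T and every m in {0,...,k} do
    Contract: find the cores                          (Section 5.2)
    for every dissection do                           (Section 5.4)
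        Plan:  compute a table of plans               (Section 5.6)
        Round: turn each of them into a solution      (Section 5.7)
Output: the solution of least error among those with at most
        k segments and at most (1+ε)C inversions.
```

We use a rational constant $\beta>0$, sufficiently small in terms of $d$ and $\varepsilon$, and an integer $h$, sufficiently large in terms of $d$ and $\beta$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$. Constants in $O_\beta$ may also depend on $\beta$, but not on $h$.

By [8] we may assume $1\le C\le n^2$. We scale $T$ by polynomially many powers of $1+\beta$. If $\mathrm{OPT}>0$, one of them puts $\mathrm{OPT}^p$ in $[C/(1+\beta)^2,C]$. If $\mathrm{OPT}=0$, one of them makes every nonconstant segment contribute more than $2C$ to $E_p^p$. It therefore suffices to assume $\mathrm{OPT}^p\le C$ and to achieve

$$\operatorname{inv}(\pi)\le(1+O(\beta))C,\qquad E_p^p\le(1+O(\sqrt\beta))C. \tag{5.1}$$

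The integer $m$ is the number of segments held in reserve for the rounding step. We set

$$z=\frac{C}{\beta(m+1)},\qquad \sigma=\beta^{9}\sqrt z,\qquad H_0=\beta^{-10}\sqrt z,\qquad H=\beta^{-11}\sqrt z .$$

One may think of $z$ as the price of a segment.

### 5.1 Bars and radii

A point $x\in\mathbb R\times\mathbb R^d$ has a *time* $\tau(x)$ and a *value* $v(x)$. Item $j$ is located at $q_j=(j,t_j)$. The distance

$$D(x,x')=|\tau(x)-\tau(x')|+|v(x)-v(x')|^p$$

satisfies $D(x,x'')\le2D(x,x')+2D(x',x'')$. We write $B(x,r)$ for its closed balls and $N(x,r)$ for the number of items in $B(x,r)$. By Minkowski's inequality, an error sum of at most $(1+O(\sqrt\beta))C$ stays of this form when the representatives of the items are moved by total distance $O(\beta C)$.

A *bar* is a set $I\times\{c\}$, where the *span* $I$ is a closed interval, possibly a single point. Given a family of bars, a time is *vacant* if it is interior to no span. We let $\operatorname{depth}(x)$ be the distance from $\tau(x)$ to the nearest vacant time. It is 1-Lipschitz in $\tau(x)$.

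The *radius* of a point is

$$\rho(x)=\min\{r>0:\ r\,N(x,r)\ge z\}.$$

From the definition,

$$\rho(q_j)\le z,\qquad \rho(x')\le2\rho(x)+2D(x,x'). \tag{5.2}$$

In particular, $\rho(x)/4\le\rho(x')\le4\rho(x)$ whenever $D(x,x')\le\rho(x)/4$. We use these facts without further comment.

### 5.2 Cores

Some clusters of items are so concentrated that rounding at the scale of their radius would cost much more than they cost in the optimum. We identify them in advance.

Call the location $a$ of an item *central* if $N(a,\beta^5\rho(a))\ge\beta^3z/\rho(a)$. Greedily choose a maximal set of central points in which any two satisfy $D(a,a')>2\beta^3(\rho(a)+\rho(a'))$. For each chosen $a$, the items in $B(a,\beta^3\rho(a))$ form a *group* $A$ with center $a$. Groups are disjoint.

Let $c_A$ be the best representative of $A$. Since $c_A$ is at least as good as $v(a)$, we have $|c_A-v(a)|^p\le4\beta^3\rho(a)$. The *home* of $A$ is $\zeta_A=(\tau(a),c_A)$, and its *width* is $w(\zeta_A)=\beta^4\rho(a)$. The *track* $J_A$ is the bar with midpoint $\zeta_A$ and length $2w(\zeta_A)$. The *spread* of $A$ is $|A|^{-1}\sum_{i,j\in A}|i-j|$.

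A group is a *core* if $\rho(a)>H_0$ and its spread is at most $\beta^{16}z$. Put $e_j=|A|^{-1}\sum_{i\in A}|i-j|$ if $j$ belongs to a core $A$, and $e_j=0$ if it belongs to none. For a core $A$ and $j\in A$,

$$\rho(q_j),\ \rho(\zeta_A)=\Theta(\rho(a)),\qquad \rho(q_j)>H_0/4,\qquad e_j\le2\beta^3\rho(a),\qquad \sum_{i\in A}\rho(q_i)\ge\beta^3z/4. \tag{5.3}$$

Also $\rho(a)>\beta^{-20}$, because $H_0<\rho(a)\le z$. An item is a *background* item if it is in no core and $\rho(q_j)\le H$.

A plan will place the members of a core independently, and the rounding step will make them all follow one of them. To account for this we average the inversion counts.

Let $U$ be a set of core members. Its *classes* are the nonempty sets $A\cap U$ and the singletons outside $U$. Let $X_j$ be independent, with $X_j$ uniform on the class of $j$, and put $w_{ij}=\Pr[X_i>X_j]$. For $y\in\mathbb Z^n$ define

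$$K_U(y)=\sum_{(i,j)\text{ in different classes}}w_{ij}\,\mathbf 1[y_i\le y_j],$$

where the sum is over ordered pairs. We write $K$ for $K_U$ when $U$ contains all core members.

**Lemma 5.1.** *For every $U$, every $y$ and every permutation $\pi$:*

*(a) $|K(y)-K_U(y)|=O(\sum_{j\notin U}e_j)$;*

*(b) $K(y)\le K(\pi)+O(\sum_j|y_j-\pi(j)|)$.*

*Proof.* (a) A pair that is counted in $K_U$ but not in $K$ lies in one core $A$ and contains some $j\notin U$. Such a $j$ has $|A|-1\le4e_j$ partners in $A$.

It remains to compare the weights. Let $X_j$ and $X'_j$ be the variables for $K$ and $K_U$. Couple them for $j\in A\cap U$ by taking $X'_j=X_j$ if $X_j\in U$, and resampling otherwise. Then $\sum_j\mathbb E|X_j-X'_j|\le2\sum_{j\notin U}e_j$. For every item $l$ we have $\sum_j\Pr[X_j=l]=\sum_j\Pr[X'_j=l]=1$. Hence, given $X_i$ and $X_i'$, replacing $X_i$ by $X'_i$ changes in expectation at most $2|X_i-X_i'|$ comparisons with the variables of either family. Replacing first one argument of $w_{ij}$ and then the other shows that the weights change by $O(\sum_{j\notin U}e_j)$ in total.

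(b) If $\pi(i)>\pi(j)$ and $y_i\le y_j$, then $\pi(i)-\pi(j)$ is at most twice the larger of the two displacements. Charge the pair to the item with the larger displacement. □

### 5.3 The structure of an optimal solution

Fix an optimal solution with permutation $\pi$. A segment $S$ at positions $l,\dots,r$ has the bar $\bar S=[l-\frac12,r+\frac12]\times\{c_S\}$, with midpoint $g_S$. For $j\in S$ put $x_j^*=(\pi(j),c_S)$ and $\delta_j=D(q_j,x_j^*)$. Write $\delta(Y)=\sum_{j\in Y}\delta_j$. The sum of all $\delta_j$ is at most $3C$.

Suppose that $Y$ occupies consecutive positions of one segment, and that $x$ lies on the part of the bar over these positions. At least half of the items of $Y$ are within $|Y|+2\delta(Y)/|Y|$ of $x$. Therefore

$$\rho(x)\le|Y|+\frac{2(z+\delta(Y))}{|Y|},\qquad\text{and so}\qquad\sum_{j\in Y}\rho(q_j)=O(|Y|^2+z+\delta(Y)). \tag{5.4}$$

**Choosing $m$.** Let $\nu(S)$ be another segment whose bar is nearest to $\bar S$, and put

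$$\kappa(S)=|S|\,\big(|S|+D(\bar S,\overline{\nu(S)})\big).$$

If $k=1$, put $\kappa(S)=\infty$. Let $m\ge0$ be least such that fewer than $3(m+1)$ segments have $\kappa(S)\le\beta C/(m+1)=\beta^2z$. Call these segments *cheap*.

If $m\ge1$, at least $3m$ segments have $\kappa(S)\le\beta C/m$. The graph with edges $\{S,\nu(S)\}$ is 3-colorable, since every subgraph has at most as many edges as vertices. Take $m$ of these segments with the same color and call them *deleted*. For deleted $S$, the segment $\nu(S)$ is not deleted and $|S|^2\le z$. Moreover,

$$\sum_{S\text{ deleted}}\ \sum_{j\in S}D(x_j^*,\overline{\nu(S)})\le\beta C. \tag{5.5}$$

**Tight segments.** Call $S$ *small* if $|S|<\sigma$, and *large* otherwise. Let $S$ be small and not cheap, and put $\Lambda_S=\beta^2z/(16|S|)$. Then $\bar S$ is at distance at least $8\Lambda_S$ from every other bar. The balls $B(g_S,\Lambda_S)$ are therefore disjoint. Let $S^+$ consist of $S$ and the items in this ball. Every item lies in at most two sets $S^+$.

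Call $S$ *tight* if it is small, neither cheap nor deleted, and $\delta(S^+)\le\beta^{12}z$. Since $m+1=C/(\beta z)$, only $O(C/(\beta^{12}z))$ segments are deleted, or small and not tight.

**Lemma 5.2.** *Let $S$ be tight and $\rho_S=\rho(g_S)$. There is a group $A_S\subseteq S^+$, with center $a$, such that:*

1. *$\rho(a)=\Theta(\rho_S)$, $\Lambda_S=\Omega(\beta^2\rho_S)$, $|S|=\Omega(\beta^2z/\rho_S)$ and $|S|=O(\beta^{16}\rho_S)$;*
2. *every $j\in S\setminus A_S$ has $\delta_j=\Omega(\beta^3\rho_S)$ and $\rho(q_j)=O(\delta_j/\beta^3)$;*
3. *every $j\in A_S\setminus S$ has $D(q_j,g_S)+e_j=O(\beta\delta_j)$;*
4. *every point of $\bar S$ is within $O(\beta^5\rho_S)$ of the home of $A_S$;*
5. *if the spread of $A_S$ exceeds $\beta^{16}z$, then $\delta(S^+)\ge\beta^{16}z/4$.*

*Different tight segments have different groups.*

*Proof.* Put $u=z/|S|$, so that $|S|\le\beta^{18}u$. For $j\in S$ we have $D(q_j,g_S)\le\delta_j+|S|$. For $j\in S^+\setminus S$, the distance between the bars gives $\delta_j\ge3\Lambda_S\ge D(q_j,g_S)$. Thus

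$$\sum_{j\in S^+}D(q_j,g_S)\le\delta(S^+)+|S|^2\le2\beta^{12}z. \tag{5.6}$$

Call an item *near* if it is within $\beta^8u$ of $g_S$. By (5.6), at most $2\beta^4|S|$ items of $S^+$ are not near. Also $|S^+\setminus S|\le\beta^{12}z/(3\Lambda_S)\le|S|$. It follows that $N(g_S,\Lambda_S)\le2|S|$ and $N(g_S,2u)\ge|S|/2$, so

$$\beta^2u/16\le\rho_S\le2u .$$

The location $q$ of a near item has $\rho(q)=\Theta(\rho_S)$. The ball $B(q,\beta^5\rho(q))$ contains all near items, and their number is at least $|S|/2\ge\beta^3z/\rho(q)$. So $q$ is central.

By maximality, some chosen $a$ has $D(a,q)\le2\beta^3(\rho(a)+\rho(q))$. Then $\rho(a)=\Theta(\rho_S)$, and its group $A_S$ lies within $O(\beta^3\rho_S)<\Lambda_S$ of $g_S$. This gives $A_S\subseteq S^+$, the last assertion, and parts 1 and 3.

The ball $B(a,\beta^5\rho(a))$ contains $\Omega(\beta^3|S|)$ items of $S^+$, so one of them is near. Hence $D(a,g_S)=O(\beta^5\rho_S)$. Consequently $A_S$ contains every item within $\beta^3\rho(a)/4$ of $g_S$, which gives part 2 and $|A_S|\ge|S|/2$.

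By (5.6) and the optimality of $c_{A_S}$, we have $|c_{A_S}-c_S|^p=O(\beta^{12}u)$. This gives part 4. Finally, the spread of $A_S$ is at most $2\sum_{j\in A_S}|j-\tau(g_S)|\le2\delta(S^+)+2|S|^2$, which gives part 5. □

Let $V$ be the set of points of the grid $(\beta/n)\mathbb Z^d$ that are within $C+1$, in every coordinate, of some $t_j$. It has polynomial size. A *long bar* has its value in $V$, and its span has half-integer endpoints in $[\frac12,n+\frac12]$ and length at least $\beta^{13}\sqrt z$. A *site* is either the home of a core or an ordinary point, to which we give width $0$.

**Lemma 5.3.** *There are long bars with interior-disjoint spans and sites, $k-m$ objects in all, a set $U$ of core members, and points $x_j$ with $\tau(x_j)=\pi(j)$, with the following properties. Depth refers to the long bars.*

1. *Every point on one of the long bars, of length $\ell$, has radius $O_\beta(\ell)$.*
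2. *If $j\in U\cap A$, then $\zeta_A$ is one of the sites, $x_j\in J_A$ and $\operatorname{depth}(x_j)=0$.*
3. *Every $j\notin U$ has a* support *$\zeta_j$, which is a site or a point on a long bar. Put $o_j=D(x_j,\zeta_j)+e_j$, and add $w(\zeta_j)+\operatorname{depth}(x_j)$ if $\zeta_j$ is a site. Then $\sum_{j\notin U}o_j=O(\beta C)$.*
4. *Both $\sum_j|t_j-v(x_j)|^p$ and $K(\pi)$ are at most $(1+O(\beta))C$, and $\sum_jD(q_j,x_j)=O(C)$.*
5. *The sum of $\rho(q_j)$ over all $j\notin U$, other than background items supported by long bars, is $O_\beta(C)$.*

*Proof.* We divide the undeleted segments into three kinds.

- A *core segment* is a tight $S$ for which $A_S$ is a core. It contributes the home of $A_S$.
- A *bar segment* is a tight $S$ whose group center has radius at most $H_0$, or a large $S$ with $\delta(S)\le|S|^2/\beta$. It contributes $\bar S$.
- Every other segment is a *site segment*. It contributes $g_S$.

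Let $U$ be the union of the sets $S\cap A_S$ over core segments. For $j$ in such a set, put $x_j=(\pi(j),c_{A_S})$. For all other items put $x_j=x_j^*$. The support of $j\notin U$ is the nearest point of the object contributed by its segment $S$, or by $\nu(S)$ if $S$ is deleted. At the end we round the values of the bars to $V$. This moves each support by $O(\beta/n)$ and preserves all claims.

The length bound and property 1 follow from Lemma 5.2(1) for tight bar segments, and from (5.4) for large ones. Property 2 follows from Lemma 5.2(4).

*Sums of radii.* Call $j$ *inner* if $j\in S\cap A_S$ for a tight $S$. Call it *flat* if it lies in a large undeleted segment and $\rho(q_j)\le H_0/4$. We claim that

$$\sum_{j\text{ neither inner nor flat}}\rho(q_j)=O(C/\beta^{12}). \tag{5.7}$$

For deleted segments and for small segments that are not tight, use (5.4) and the bound on their number. For tight segments, use Lemma 5.2(2).

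Consider the large undeleted segments. If $\sigma<1$, all their items are flat, since $\rho(q_j)\le z\le z/\sigma=\beta H_0$. Otherwise cut them into stretches $Y$ of between $\sigma$ and $4\sigma$ consecutive positions. By (5.4), every $j\in Y$ has $\rho(q_j)=O(\beta H_0+\delta_j+\delta(Y)/|Y|)$. For an item that is not flat, the first term can be absorbed into the left side. Summing proves (5.7).

A core that is not the group of a tight segment contains no inner item and, by (5.3), no flat item. By (5.3) and (5.7) there are $O(C/(\beta^{15}z))$ such cores, so their total spread is $O(\beta C)$. Together with Lemma 5.2(3), this yields

$$\sum_{j\notin U}e_j=O(\beta C). \tag{5.8}$$

By Lemma 5.2(5), there are $O(C/(\beta^{16}z))$ small site segments. Each large site segment has $|S|^2<\beta\delta(S)$. Hence

$$\sum_{S\text{ site segment}}|S|^2=O(\beta C). \tag{5.9}$$

Inner items of core segments lie in $U$. Inner and flat items of bar segments are background items supported by long bars. The site segments contribute $O_\beta(C)$ to the sum of radii, by (5.4), (5.9), the count above, and $z\le|S|^2/\beta^{18}$ for large $S$. With (5.7), this proves property 5.

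*Property 3.* In view of (5.8), we only need to bound $o_j-e_j$. For an item of an undeleted segment $S$, it is zero if $S$ is a bar segment and at most $|S|$ if $S$ is a site segment. If $S$ is a core segment, it is $O(\beta^4\rho_S)=O(\beta\delta_j)$. The total is $O(\beta C)$ by (5.9).

Now let $j$ belong to a deleted segment $S$, and put $S'=\nu(S)$ and $d_j=D(x_j,\bar S')$. If $S'$ is a bar segment, then $o_j-e_j=d_j$. Otherwise $\operatorname{depth}(x_j)\le d_j$. For a core segment $S'$ we have $d_j\ge8\Lambda_{S'}$, so $o_j-e_j=O(d_j)$ by Lemma 5.2(1) and (4).

For a site segment $S'$ we have $o_j-e_j=O(d_j+|S'|)$. If $\mu$ items are sent to $S'$, they occupy distinct positions outside $S'$, so their distances $d_j$ sum to at least $\mu^2/4$. Since $\mu|S'|\le\mu^2+|S'|^2$, the bounds (5.5) and (5.9) complete the proof of property 3.

*Property 4.* For a core segment $S$ with $A=A_S$,

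$$\sum_{j\in S\cap A}|t_j-c_A|^p\le\sum_{j\in A}|t_j-c_S|^p\le\sum_{j\in S\cap A}|t_j-c_S|^p+O(\beta\,\delta(A\setminus S)).$$

This gives the bounds on the error sum and on $\sum_jD(q_j,x_j)$.

If one class of $U$ entirely precedes another in $\pi$, then $K_U(\pi)$ counts exactly the inversions between them. The only other pairs of classes consist of $S\cap A_S$ and an item $j\in S\setminus A_S$. Such a pair contributes at most $|S|=O(\beta\delta_j)$. So $K_U(\pi)\le(1+O(\beta))C$, and Lemma 5.1(a) and (5.8) give the same bound for $K(\pi)$. □

### 5.4 Plans

**Dissections.** Let $M=4^h$, and let $R$ be the largest integer power of 4 with $MR\le\beta/n$. Choose $u\in\{0,\dots,h-1\}$ and put $R_b=4^uRM^b$ for $b=0,\dots,L$, where $L$ is least with $R_L\ge hn^2$. For $R_0<s\le R_L$, let $\operatorname{lev}(s)$ be the level $b$ with $R_{b-1}<s\le R_b$.

The *cells* of level $b$ are the half-open boxes of a grid with side $R_b$ in time and $R_b^{1/p}$ in each value coordinate. They have diameter $O(R_b)$. The grids are nested. They have a common shift, each coordinate of which is a multiple of the level-0 side, taken modulo the level-$L$ side. The time interval of a cell is its *window*. The *children* of a cell or window are those of the next lower level inside it. A choice of $u$ and of the shift is a *dissection*, and there are polynomially many.

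Take a uniformly random dissection, a point $q$, and $s\in[1/n,hn^2]$. Then $R_{\operatorname{lev}(s)}$ is uniform among the $h$ powers of 4 in $[s,Ms)$. Given $u$, the ball $B(q,s)$ is cut by the grid of level $b=\operatorname{lev}(s)$ with probability $O((s/R_b)^{1/p})$. Summing geometric series gives

$$\mathbb E\,R_{\operatorname{lev}(s)-1}=O(s/h),\qquad \Pr[B(q,s)\text{ is cut at level }\operatorname{lev}(s)]=O(1/h). \tag{5.10}$$

A *plan* for a given dissection consists of long bars, opened sites and actions.

**Long bars.** These must have interior-disjoint spans, and depth refers to them. A bar is *visible* in a window $W$ of level $b\ge1$ if its span comes within $2H$ of an endpoint of a child of $W$. An invisible bar whose span meets $W$ lies inside one child. Thus the depth computed from the visible bars alone, written $\operatorname{depth}_W$, satisfies

$$\operatorname{depth}_W(x)\le\operatorname{depth}(x)\le\operatorname{depth}_W(x)+R_{b-1}\qquad\text{if }\tau(x)\in W.$$

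**Sites.** The *level* of a core $A$ is $\operatorname{lev}(\rho(\zeta_A))$. Every cell $Q$ of level $b\ge1$ that contains an item or a home may *open* any set of its candidate sites. The candidates are the centers of the children of $Q$, and the homes in $Q$ of cores of level $b$. The centers of those cores are within $O(R_b)$ of $Q$ and at mutual distance $\Omega(\beta^3R_{b-1})$. By packing, the number of candidates is bounded in terms of $d$, $\beta$ and $h$.

**Actions.** Each item $j$ may act once at each level $b\ge1$. Let $Q$ be the level-$b$ cell containing $q_j$, and let $W$ be its window. An action specifies:

- a *target* $x$, the center of a child of $Q$;
- an integer *destination* in the window of that child;
- a *mode* from the table below.

Items acting at the same level must have distinct destinations. The item is charged $R_{b-1}$ plus the amount in the table.

| Mode | Uses | Charge |
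|---|---|---|
| bar | a long bar $P$ visible in $W$ | $D(x,P)+e_j$ |
| site | a site $\zeta$ opened by $Q$ | $D(x,\zeta)+w(\zeta)+\operatorname{depth}_W(x)+e_j$ |
| core | a core $A\ni j$ of level at least $b$ | $D(x,J_A)+\operatorname{depth}_W(x)$ |
| free | nothing | $\rho(x)+e_j$ |

**Further charges.** The cost of leaving item $j$ where it is, with target $q_j$, is

$$r_j=\begin{cases}\min\{\rho(q_j),\ \max\{D(q_j,J_A),\operatorname{depth}(q_j)\}\}&\text{if $j$ is in a core }A,\\ \min\{\rho(q_j),\ D(q_j,\text{long bars})\}&\text{if $j$ is a background item},\\ \rho(q_j)&\text{otherwise.}\end{cases}$$

There are two further charges.

- **(C1)** If $r_j>R_0$ and $j$ does not act at level $\operatorname{lev}(r_j)$, it is charged $r_j$.
- **(C2)** If the home of a core $A$ is not opened, each $j\in A$ is charged $\rho(\zeta_A)$. Item $j$ is exempt if, at the level of $A$, it lies in the cell of $\zeta_A$ and acts in a mode other than core.

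The bars visible in the level-$b$ window of $j$ determine whether $\operatorname{lev}(r_j)=b$, and if so they determine $r_j$. For a core member, the two depths agree unless both are at most $R_{b-1}$. For a background item $r_j\le H$, so only the case $R_{b-1}<H$ matters. In that case every bar within $H$ of $q_j$ is visible.

**Totals.** Let $y^b_j$ be the destination of $j$ at level $b$, or $j$ if it does not act there. Let $\mathrm{id}=(1,\dots,n)$. A plan is *good* if it satisfies the following five bounds.

| Total | Definition | Bound |
|---|---|---|
| size | number of long bars and opened sites | $k-m$ |
| error | sum over actions of $\lvert t_j-v(x)\rvert^p$ | $(1+O(\sqrt\beta))C$ |
| travel | sum over actions of $D(q_j,x)$ | $O(C)$ |
| charge | sum of all charges | $O(\beta C)$ |
| swap estimate | $K(\mathrm{id})+\sum_b(K(y^b)-K(\mathrm{id}))$ | $(1+O(\beta))C$ |

Only the highest action of an item will be carried out. Let $b(j)$ be its level and $y_j$ its destination, with $y_j=j$ if $j$ never acts. The next lemma shows that the levels hardly interact.

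**Lemma 5.4.** *The swap estimate differs from $K(y)$ by $O(\sum_jR_{b(j)-1})$, where the sum is over the items that act.*

*Proof.* First erase all actions that are not highest. Erasing a level-$b$ action with destination other than $j$ affects only pairs of $j$ with items of its window. That window contains two integers, so there are $O(R_b)$ such pairs. The sum over $b<b(j)$ is $O(R_{b(j)-1})$.

Now let $\varphi(y_i,y_j)$ be the contribution of the pair $\{i,j\}$ to $K(y)$. The estimate counts it exactly unless both items move and do so at different levels, say $b(j)<b(i)$. In that case the discrepancy is

$$[\varphi(y_i,y_j)-\varphi(y_i,j)]-[\varphi(i,y_j)-\varphi(i,j)].$$

It vanishes unless $i$ or $y_i$ lies in the closed interval between $j$ and $y_j$. Then $j$ is within $R_{b(i)-1}$ of $i$ or $y_i$, and $R_{b(i)-1}\ge1$. So each $i$ has $O(R_{b(i)-1})$ such partners. □

### 5.5 Existence of a good plan

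**Lemma 5.5.** *For the value of $m$ chosen in Section 5.3, some dissection has a good plan.*

*Proof.* Use the objects of Lemma 5.3. For $j\in U$ put $s_j=1/n+D(q_j,x_j)$. For $j\notin U$ put

$$s_j=1/n+c\,\big(D(q_j,x_j)+o_j+\rho'_j\big),$$

where $\rho'_j=0$ for background items supported by long bars, and $\rho_j'=\rho(q_j)$ otherwise. For a large enough constant $c$ the following hold.

- Every item has $r_j\le s_j$ and $x_j\in B(q_j,s_j)$.
- For $j\notin U$, the ball $B(q_j,s_j)$ contains $\zeta_j$. If $\zeta_j$ is a site, then $\rho(\zeta_j)\le s_j$.
- For $j\notin U$ in a core $A$, the ball contains $\zeta_A$, and $\rho(\zeta_A)\le s_j$.

For $j\in U\cap A$ we have $s_j\le1+O(\beta^3\rho(\zeta_A))\le\rho(\zeta_A)$. By Lemma 5.3, $\sum_js_j=O_\beta(C)$. In particular $s_j\le hn^2$.

Choose a random dissection. Take the long bars of Lemma 5.3 and open the homes that are among its sites. For each ordinary site $\zeta$, let its cell of level $\operatorname{lev}(\rho(\zeta))$ open the center of the child containing $\zeta$. We skip $\zeta$ if this level is undefined or the cell contains no item. The size is at most $k-m$.

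Item $j$ acts at level $b=\operatorname{lev}(s_j)$ if $B(q_j,s_j)$ lies in one cell of that level, and otherwise it never acts. Its target is the center of the child containing $x_j$, and its destination is $\pi(j)$. The mode is chosen as follows.

- If $j\in U$, use core mode.
- If $\zeta_j$ lies on a visible bar, use that bar.
- If $\zeta_j$ lies on an invisible bar, that bar has length at most $R_{b-1}$. So $\rho(\zeta_j)=O_\beta(R_{b-1})$, and we use free mode.
- If $\zeta_j$ is a site of radius greater than $R_{b-1}$, then the cell of $j$ has opened it or the center of its child. Use that site.
- If $\zeta_j$ is a site of radius at most $R_{b-1}$, use free mode.

In all cases the action is charged $O(o_j)+O_\beta(R_{b-1})$, with $o_j=0$ for $j\in U$.

An acting item pays (C1) only if $r_j\le R_{b-1}$. It pays (C2) only if $j\notin U$ and its core has level below $b$, and then it pays at most $R_{b-1}$. An item that does not act pays at most $2s_j$.

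Let $\omega$ be the sum of $R_{b(j)-1}$ over acting items plus the sum of $s_j$ over the others. By (5.10), $\mathbb E\,\omega=O_\beta(C/h)$. Since $h$ is large, for some dissection both $\omega$ and the terms $O_\beta(\omega)$ above are at most $\beta C$. The total charge is then $O(\beta C)$.

Each target is within $O(R_{b(j)-1})$ of $x_j$, so Lemma 5.3(4) bounds the error and the travel. Finally, $\sum_j|y_j-\pi(j)|\le\omega$. Lemmas 5.1(b), 5.3(4) and 5.4 bound the swap estimate. □

### 5.6 The dynamic program

**Lemma 5.6.** *For given $m$ and a given dissection, one can compute in polynomial time a list of plans that contains a good plan if one exists. The constants in the definition of "good" may increase, by amounts that depend only on $d$.*

*Proof.* At most two windows of level $L$ meet $[\frac12,n+\frac12]$. Call the endpoints of the level-0 windows inside them *cuts*.

*Records.* The *record* of a cut is the set of long bars whose spans come within $2H$ of it. It has $O(\beta^{-24})$ elements, so there are polynomially many possible records. A sequence of records comes from a valid family of long bars exactly when two conditions hold:

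- the spans within each record are interior-disjoint;
- consecutive records agree on every bar that comes within $2H$ of both cuts.

Indeed, each bar concerns a contiguous range of cuts, and two overlapping spans share a cut because $R_0<1$.

*Local plans.* Fix a window $W$ of level $b\ge1$ and the records at the $M+1$ endpoints of its children. These give the visible bars. A *local plan* consists of the sites and actions of the level-$b$ cells with window $W$.

Assign each charge (C1) to the window in which the item fails to act, and each charge (C2) to the cell that fails to open the home. The contributions of $W$ to error, travel and charge are then determined by its local plan and these records. Actions stay within their windows, so $K(y^b)-K(\mathrm{id})=\sum_W\Delta_W$, where

$$\Delta_W=\sum_{i,j\in W\text{ in different classes}}w_{ij}\big(\mathbf 1[y^b_i\le y^b_j]-\mathbf 1[i\le j]\big).$$

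*Types.* We divide the items of $W$ into a bounded number of types. The *counts* of a local plan record how many acting items of each type have their destination in each child of $W$. We claim that two local plans with the same counts, and with $n_W$ actions each, have values of $\Delta_W$ that differ by $O(n_WR_{b-1})$.

If $R_{b-1}<1$, then $W$ has at most $M$ items, and we give each its own type. A child contains at most one integer, so the counts determine $\Delta_W$.

Suppose $R_{b-1}\ge1$. The measure $\sum_{j\in W}\Pr[X_j\in\cdot\,]$ has total mass at most $R_b+1$ and mass at most 1 at each integer. Cut $\{1,\dots,n\}$ greedily into at most $M+2$ consecutive intervals $G_\alpha$, each of mass at most $R_{b-1}+1$. Let $\mu_j(\alpha)$ be $\Pr[X_j\in G_\alpha]$, rounded down to a multiple of $M^{-2}$. The type of $j$ consists of the vector $\mu_j$ and the child of $W$ containing $j$.

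Put $\tilde w_{ij}=\sum_{\alpha>\alpha'}\mu_i(\alpha)\mu_j(\alpha')$. It differs from $w_{ij}$ by at most $O(1/M)$ plus the probability that $X_i$ and $X_j$ fall in the same interval. Hence, for every $i\in W$,

$$\sum_{j\in W\setminus\{i\}}\big(|w_{ij}-\tilde w_{ij}|+|w_{ji}-\tilde w_{ji}|\big)=O(R_{b-1}).$$

We modify the formula for $\Delta_W$ in three steps. Only pairs containing an acting item contribute at any step.

1. Include the pairs within a class. They have $w_{ij}=w_{ji}$, so their terms cancel unless $y_i^b=y_j^b$. An acting item has at most one such tie.
2. In both indicators, compare the children containing the two positions instead of the positions. A child holds $O(R_{b-1})$ items both before and after the actions.
3. Replace $w$ by $\tilde w$.

Each step changes the sum by $O(n_WR_{b-1})$. The resulting sum depends only on the counts, which proves the claim.

*Tables.* Round each of the $O(nL)$ terms of error, travel and charge up to a multiple of $\beta/(nL)$. Discard partial plans in which one of these totals exceeds $C/\beta$. The *signature* of a local plan consists of its counts, its number of opened sites, and its three rounded totals. There are polynomially many signatures.

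We find one local plan for each achievable signature by processing the cells one at a time. For each cell we try every set of opened sites, and then process its items one at a time, keeping one partial plan per partial signature. Distinct destinations can be assigned exactly when no child of $W$ receives more acting items than it contains integers. The counts determine this condition. For each retained local plan we assign destinations, compute $\Delta_W$, and round it up to a multiple of $\beta/(nL)$.

Now process the windows bottom-up. For each window and each pair of records at its endpoints, keep one partial plan per vector of the five rounded totals. At level 0, check that the two records agree, and count each long bar in the window containing its left endpoint. At a higher level, enumerate the $M-1$ inner records, one table entry for each child, and one retained local plan. Finally combine the top windows. Since $M$ is constant, this takes polynomial time.

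Given a good plan, replace each of its local plans by the retained one with the same signature. The size is unchanged, and rounding affects the other totals by $O(\beta)$. The swap estimate changes in addition by $O(\sum_Wn_WR_{b-1})$, which is $O(\beta C)$ because every action is charged at least $R_{b-1}$. The final table contains a plan with the same rounded totals as this one. □

### 5.7 Rounding a plan

**Lemma 5.7.** *A good plan can be turned in polynomial time into a solution with at most $k$ segments that satisfies (5.1).*

*Proof.* Let $f_j$ be $R_0$ plus all charges to item $j$. Then $\sum_jf_j=O(\beta C)$.

An item that acts takes its target $\hat x_j$, its destination $y_j$ and its mode from its highest action. An item that never acts has $\hat x_j=q_j$ and $y_j=j$, and $r_j\le f_j$ by (C1). Its mode is free if $r_j=\rho(q_j)$. Otherwise its mode is core if it belongs to a core, and bar if it is a background item.

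Suppose that $j\in A$ has core mode but $\zeta_A$ is not opened. Then $j$ has paid (C2), since an action that exempts it would make its highest action a non-core action. So $\rho(\hat x_j)+e_j=O(f_j)$, and we change its mode to free. Let $\hat U$ be the set of items that still have core mode.

For every item, $|y_j-\tau(\hat x_j)|\le f_j$. The table entry for its mode, evaluated at $\hat x_j$ with the true depth, is $O(f_j)$. In particular $e_j=O(f_j)$ for $j\notin\hat U$.

*Placing the sites.* Each $j\in\hat U\cap A$ proposes a point $x'_j$. To obtain it, take the point of $J_A$ nearest to $\hat x_j$ and move it in time to the nearest vacant time. Then

$$D(\hat x_j,x'_j)=O(f_j),\qquad D(x'_j,\zeta_A)=O(w(\zeta_A)+\operatorname{depth}(\zeta_A)).$$

Choose a *leader* in each nonempty set $\hat U\cap A$, in a way specified below. Place the site $\zeta_A$ at the leader's proposal, and assign all of $\hat U\cap A$ to it. Move every other opened site in time to the nearest vacant time. We regard the placed sites as bars of length zero.

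Assign the items of bar mode and site mode to the bars they use. For every choice of leaders, each such item $j$ has a point $x'_j$ on its bar with $D(\hat x_j,x_j')=O(f_j)$.

*The free items.* Let $\lambda$ be a large constant. Process the free items in nondecreasing order of $\rho(\hat x_j)$. If some bar has a point within $\lambda\rho(\hat x_j)$ of $\hat x_j$, assign $j$ to that bar and call the point $x'_j$. Otherwise create a new bar of length zero at $x'_j=\hat x_j$ and assign $j$ to it.

Suppose that a bar is created at $x$, and put $\rho=\rho(x)$. We claim that, for a small constant $\gamma>0$, every item $i$ in $B(x,\rho)$ satisfies

$$D(q_i,\hat x_i)+f_i>\gamma\rho .$$

Suppose that some $i$ does not. There are three cases.

- If $i$ has bar or site mode, its bar is within $O(\rho)$ of $x$.
- If $i\in\hat U\cap A$, then $\rho(\zeta_A)=O(\rho(q_i))=O(\rho)$. Hence $D(q_i,\zeta_A)$, $w(\zeta_A)$ and $\operatorname{depth}(\zeta_A)$ are all $O(\rho)$. Again its bar is within $O(\rho)$ of $x$.
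- If $i$ is free, then $\rho(\hat x_i)=O(f_i)$ is at most $\rho/4$, so $i$ was processed earlier. Its bar is within $\lambda\rho/4$ of $\hat x_i$, and thus within $(\lambda/2+8)\rho$ of $x$.

The constants in the first two cases do not depend on $\lambda$. For large $\lambda$, each case contradicts the creation of a bar at $x$. This proves the claim.

The ball $B(x,\rho)$ contains at least $z/\rho$ items, so their values $D(q_i,\hat x_i)+f_i$ sum to at least $\gamma z$. The balls of different created bars are disjoint, because $\lambda>4$. By the bounds on travel and charge, the number of created bars is

$$O(C/z)=O(\beta(m+1))<(m+1)/2 .$$

If a created bar lies at an interior time of a long bar, split the long bar at that time. Each item of the long bar goes to a part containing its point $x'_j$. Each creation thus adds at most two bars, so there are at most $(k-m)+m=k$ bars in all.

*The solution.* Order the bars by the midpoints of their spans. Every time in an earlier span is then at most every time in a later span. The items of each bar, in input order, form one segment. The value of the bar of $j$ is $v(x'_j)$, also for $j\in\hat U$, and $\sum_jD(\hat x_j,x'_j)=O(\beta C)$. Hence $E_p^p\le(1+O(\sqrt\beta))C$.

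*The inversions.* There is a constant $c$ such that $|\tau(x'_j)-y_j|\le cf_j$ for all $j$ and all choices of leaders. Call an ordered pair $(i,j)$ *fragile* if $0<|y_i-y_j|\le c(f_i+f_j)$.

Consider the classes and weights of $K_{\hat U}$, and let a singleton be its own leader. Each class lies in one segment, and there are no inversions inside a segment. Suppose that the segment of a class $\Gamma$ precedes that of a class $\Gamma'$, and let $l,l'$ be their leaders. There are $|\Gamma||\Gamma'|w_{ll'}$ inversions between the two classes. Since $\tau(x'_l)\le\tau(x'_{l'})$, either $y_l\le y_{l'}$ or $(l,l')$ is fragile. The number of inversions is therefore at most

$$\sum_{\Gamma\ne\Gamma'}|\Gamma||\Gamma'|\big(w_{ll'}\mathbf 1[y_l\le y_{l'}]+\mathbf 1[(l,l')\text{ is fragile}]\big).$$

For independent uniformly random leaders, the expectation of this sum is at most $K_{\hat U}(y)$ plus the number of fragile pairs. We choose the leaders by the method of conditional expectations. By Lemmas 5.1(a) and 5.4, $K_{\hat U}(y)\le(1+O(\beta))C$.

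It remains to count the fragile pairs. Fix $j$ and consider its partners $i$ with $f_i\le f_j$. Destinations are integers, so a partner exists only if $f_j=\Omega(1)$.

If $i$ never acts, or if $R_{b(i)}\le f_j$, then $|i-y_j|=O(f_j)$. This leaves $O(f_j)$ possibilities for $i$. Otherwise $R_{b(i)-1}\le f_i\le f_j<R_{b(i)}$, which determines the level $b(i)$. Destinations at one level are distinct, so again there are $O(f_j)$ possibilities. The total number of fragile pairs is $O(\sum_jf_j)=O(\beta C)$. □

### 5.8 The theorem and its consequences

*Proof of Theorem 5.1.* Algorithm 1 tries polynomially many scalings, values of $m$ and dissections. For one choice, Lemma 5.5 gives a good plan. Lemma 5.6 then finds one, and Lemma 5.7 turns it into a solution with at most $k$ segments that satisfies (5.1). For sufficiently small $\beta$, this solution has at most $(1+\varepsilon)C$ inversions and error at most $(1+\varepsilon)\mathrm{OPT}$. The algorithm returns a solution that obeys the same bounds, and we split segments if it has fewer than $k$. □

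**Corollary 5.1.** *The following problems have polynomial-time approximation schemes, with $k$ part of the input.*

1. *For fixed $d$ and $p\in\{1,2\}$, and a given rational $\theta\ge0$, minimize $E_p^p+\theta\operatorname{inv}(\pi)$ over all rearrangements and $k$-segmentations.*
2. *Given a string with at most $k$ distinct symbols, minimize the number of adjacent swaps that turn it into a string with at most $k$ runs.*

*Proof.* Apply Theorem 5.1 for every $C\le n^2$. For the first problem, return the best result. When $C$ is the number of inversions of an optimal solution, both terms are within a factor $(1+\varepsilon)^2$ of those of that solution.

For the second problem, encode the symbols as integers and return the zero-error result with fewest inversions. When $C$ is the optimal number of swaps, we have $\mathrm{OPT}=0$. The algorithm then returns error zero with at most $(1+\varepsilon)C$ swaps. □

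## 6 Conclusions

In fixed dimension, the inapproximability of SEGMENTATION WITH SWAPS comes entirely from insisting on the exact budget. Any fixed relative slack in the number of swaps permits near-optimal error in polynomial time, without additional segments. Unless P = NP, the same is false for moves, even in one dimension.

We leave three questions open. Can the scheme be made to run in time $f(\varepsilon,d)\,n^{O(1)}$? For $d=1$, can error OPT be achieved with $(1+\varepsilon)C$ swaps? In unbounded dimension, do $(1+\varepsilon)C$ swaps suffice for a constant error ratio?
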